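# Optimal learning of a linear-width network near interpolation: A short proof of the replica formula, and its range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical physics predicts the free entropy of a one-hidden-layer network whose width is proportional to the input dimension, learnt from quadratically many samples. The formula is Result 1 of Barbier, Camilli, Nguyen, Pastore and Skerk. They state it for generic activations and conjecture it to be exact when the second Hermite coefficient $\mu_2$ vanishes. Under mild regularity hypotheses we show that $(i)$ the conjecture is true; $(ii)$ for any $\mu_2$, the free entropy is given exactly by a variational formula involving a Gaussian denoising problem; and $(iii)$ the stated formula can fail when $\mu_2\neq0$, so it admits no proof in its full generality. The argument needs no replica trick, interpolation path or spherical integral. Its main step is a strong converse for estimation, which forces the teacher-student overlap matrix to be essentially diagonal.

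## I. Introduction

A network of width $k\propto d$ has of order $d^2$ weights, and it takes $n\propto d^2$ samples to learn them. Barbier, Camilli, Nguyen, Pastore and Skerk [1] gave a replica theory of this regime. Its central statement, Result 1, is a formula for the free entropy of the shallow network. Our aim is to decide it by an elementary argument.

### A. A gap between prediction and proof

**(1) Narrow networks.** Replica formulas are theorems for generalised linear models [2] and, under a technical assumption, for committee machines of fixed width [3]. The proofs use adaptive interpolation [4].

**(2) Quadratic networks.** With quadratic activation and Gaussian weights, learning is a rotationally invariant matrix sensing problem [5]. Xu, Maillard, Zdeborová and Krzakala [6] solved it by combining universality with adaptive interpolation.

**(3) Reductions to rank one.** Matrix-valued order parameters have been reduced to scalars for matrix factorisation of slowly growing rank [7], and for even-order tensors of fixed rank [8].

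**(4) Generic activations.** Here we know of no complete proof. The closest work is the interpolation in [1, App. B6], for $\mu_1=\mu_2=0$ and constant readouts. It assumes that the post-activations are Gaussian and that the overlaps concentrate on the diagonal. Nguyen and Barbier [9] give a heuristic cavity derivation for $\mu_2=0$. For constant readouts they also prove, by exchangeability, that off-diagonal overlaps have mean square $O(1/d)$. This still allows a few overlaps of order one in every row, which would change the answer.

### B. Contributions and setting

We answer three questions.

**Q1:** *Is the formula exact when $\mu_2=0$?* Yes (Theorem 1).

**Q2:** *What is the free entropy when $\mu_2\ne0$?* It keeps the energetic term of [1], and its entropic term is that of a joint matrix and weight denoising problem (Theorem 2).

**Q3:** *Does this always agree with Result 1?* No (Theorem 3).

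*Teacher-student set-up.* The weights $W\in\mathbb R^{k\times d}$ and readouts $v\in\mathbb R^k$ have independent entries with laws $P_W$ and $P_v$. For independent inputs $x_\mu\sim\mathcal N(0,I_d)$, $\mu\le n$, the labels are
$$y_\mu\sim P_{\rm out}(\cdot\mid\lambda(x_\mu)),\qquad \lambda(x)=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma\Big(\frac{W_i\cdot x}{\sqrt d}\Big).$$
We let $d\to\infty$ with $k/d\to\gamma>0$ and $n/d^2\to\alpha>0$. Writing $h$ for Shannon or differential entropy, the free entropy is
$$f_n=\tfrac1n\,\mathbb E\ln\mathcal Z=-\tfrac1n\,h(y_1,\dots,y_n\mid x_1,\dots,x_n).$$
Regularity conditions are left implicit in [1]. Ours are the following.

$(H_1)$ $P_W$ is centred and sub-Gaussian with unit variance. $P_v$ has unit second moment and mean $\bar v$.

$(H_2)$ $\sigma=\sum_{\ell\ge1}\mu_\ell\mathrm{He}_\ell/\ell!$ is non-zero, measurable and of at most polynomial growth.

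$(H_3)$ $P_{\rm out}(y\mid\lambda)$ is a uniformly bounded density in $y$, on $\mathbb R$ or $\mathbb Z$. Its first absolute moment grows at most polynomially in $\lambda$. The map $\lambda\mapsto P_{\rm out}(\cdot\mid\lambda)\in L^1$ is continuous at almost every $\lambda$.

These cover Gaussian label noise and sign or logistic labels. Noiseless real-valued labels are excluded.

### C. Strong converse and Hamilton–Jacobi equation combined

We add samples one at a time and use a conditional central limit theorem, as Reeves and Pfister [10] did for linear regression. The central limit theorem comes from the second-order Poincaré argument of [11].

This leads to a Hamilton–Jacobi equation, following the approach of Mourrat and of Chen, Mourrat and Xia [12]; see [13] for perceptron models. In fixed rank, differentiability of the limiting free entropy is known to give overlap concentration [14].

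Here the overlap is a $k\times k$ matrix, and we need concentration along $e^{O(k\ln k)}$ directions at once. We get it from two classical tools of coding theory: the change of measure used in converse theorems [15], and the blowing-up lemma [16].

### D. Organisation of the paper

- Section II states the results.
- Section III tests the formula on the quadratic activation and proves Theorem 3.
- Section IV is the core. It proves Theorem 2 for a regular version of the model.
- Section V concludes.
- Appendices A and B contain the approximation and convexity arguments that complete Theorems 1 and 2. Appendix C proves a bound used in Section III.

## II. Main results

*Auxiliary potentials.* Let $w\sim P_W$ and $\xi,u\sim\mathcal N(0,1)$ be independent. Set
$$\psi(x)=\tfrac x2-I(w;\sqrt x\,w+\xi),\qquad \psi^*(q)=\sup_{x\ge0}\{\tfrac12qx-\psi(x)\},$$
$$\phi(K)=-h(y\mid\xi)\quad\text{for}\quad y\sim P_{\rm out}(\cdot\mid\sqrt K\xi+\sqrt{K_{\rm d}-K}\,u),$$
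with $K_{\rm d}$ defined below. The functions $\psi,\phi$ are $\psi_{P_W},\phi_{P_{\rm out}}$ of [1].

For Gaussian $W$, let $\iota(x)$ be the limit of $d^{-2}I(X_0;\sqrt xX_0+Z)$, where
$$X_0=W^\intercal\mathrm{diag}(v)W/\sqrt{2k}.$$
Throughout, $Z$ denotes standard Gaussian noise and $\|\cdot\|$ the Euclidean or Frobenius norm.

The statement of Result 1 presupposes that $\iota$ exists (see [17]) and that $\mathrm{mmse}_S=4\iota'$ is a decreasing bijection $[0,\infty)\to(0,1]$ with differentiable inverse. We grant this whenever we discuss that statement. Formulas (2) and (3) below do not depend on it.

*Order parameters.* These are a number $R_2$ and a function $\mathcal Q(v)\in[0,1]$, with non-negative conjugates $\hat R_2,\hat{\mathcal Q}(v)$. Put $R_{\rm d}=1+\gamma\bar v^2$ and
$$g(x)=\sum_{\ell\ge3}\frac{\mu_\ell^2}{\ell!}x^\ell,\qquad K(R_2,\mathcal Q)=\mu_1^2+\frac{\mu_2^2}2R_2+\mathbb E\,v^2g(\mathcal Q(v)),\qquad K_{\rm d}=K(R_{\rm d},1).$$

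*Replica symmetric formula.* With $\tau=\mathrm{mmse}_S^{-1}(1-\mathbb E\,v^2\mathcal Q(v)^2)$, let
$$f_{\rm RS}=\phi(K)+\frac{(R_{\rm d}-R_2)\hat R_2}{4\alpha}+\frac\gamma\alpha\mathbb E\Big[\psi(\hat{\mathcal Q})-\frac{\mathcal Q\hat{\mathcal Q}}2\Big]+\frac{\iota(\tau)-\iota(\tau+\hat R_2)}\alpha.\tag1$$
Result 1 of [1] asserts that $\lim f_n$ is the largest value of $f_{\rm RS}$ at a solution of the saddle point equations $\nabla f_{\rm RS}=0$. We assume $(H_1)$–$(H_3)$ from now on.

**Theorem 1 (The formula holds for $\mu_2=0$).** *If $\mu_2=0$, then*
$$\lim f_n=\sup_{\mathcal Q}\Big\{\phi\big(\mu_1^2+\mathbb E\,v^2g(\mathcal Q(v))\big)-\frac\gamma\alpha\,\mathbb E\,\psi^*(\mathcal Q(v))\Big\}.\tag2$$
*Suppose also that $\phi\in C^1[0,K_{\rm d}]$ and $g'(1)<\infty$, so that the saddle point equations have finite coefficients. Then (2) is the largest value of $f_{\rm RS}$ at a solution of these equations.*

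For general $\mu_2$ we take $P_v$ with finite support $\{\mathsf v_1,\dots,\mathsf v_p\}$, as the derivation in [1] does. Fix deterministic vectors $v$ with entries in this set and empirical law tending to $P_v$. Let
$$X=X(W)=(X_0,X_1,\dots,X_p),\qquad X_a=(W_i:v_i=\mathsf v_a)\quad(a\ge1).$$
For $s\in[0,\infty)^{p+1}$, let $A_s$ multiply block $a$ by $\sqrt{s_a}$, and define
$$\Psi_d(s)=d^{-2}\big[\tfrac12\mathbb E\|A_sX\|^2-I(W;A_sX+Z)\big].$$
These functions are non-decreasing and uniformly Lipschitz, so every subsequence has a convergent subsequence. We write
$$q=(R_2,\mathcal Q)\in\mathcal K=[0,R_{\rm d}]\times[0,1]^p,\qquad s=(\hat R_2,\hat{\mathcal Q}),\qquad (s,q)=\sum_a\kappa_as_aq_a,$$
with $\kappa_0=1/4$ and $\kappa_a=\gamma P_v(\mathsf v_a)/2$.

**Theorem 2 (Exact formula for any $\mu_2$).** *Along any subsequence on which $\Psi_d\to\Psi$ pointwise,*
$$\lim f_n=\sup_{q\in\mathcal K}\,\inf_{s\ge0}\Big\{\phi(K(q))+\frac{\Psi(s)-(s,q)}\alpha\Big\}.\tag3$$

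When $\mu_2=0$, monotonicity lets us set $R_2=0$ and then $\hat R_2=0$ in (3). The weights are independent, so $\Psi(0,\hat{\mathcal Q})=\gamma\,\mathbb E\psi(\hat{\mathcal Q}(v))$. This gives (2) for finitely supported $P_v$. Appendix B supplies the rest of Theorem 1.

**Theorem 3 (The formula can fail for $\mu_2\ne0$).** *Take $\sigma=\mathrm{He}_2/\sqrt2$, $P_W=\mathcal N(0,1)$, $P_v=\delta_1$, and Gaussian label noise of variance $\Delta>0$. If $\gamma<2\alpha/(2\alpha+1+\Delta)$, the saddle point equations have a solution with $f_{\rm RS}>\limsup f_n$.*

**Remark.** A discrepancy with [6] for $\gamma\lesssim1$ was seen numerically in [1, Remark 4], where numerical error could not be ruled out. Theorem 3 shows that it is real for every $\gamma<1$ once $\alpha$ is large.

*Main steps of the proof of Theorem 2.* We give the student the extra observation $A_sX+Z$, and proceed as follows.

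1. Posterior samples produce jointly Gaussian outputs on a fresh input (Lemma 1).
2. No estimator of $X$ beats the minimum mean-square error, except with probability $e^{-cd^2}$ (Lemmas 2 and 3).
3. A union bound over sparse patterns then makes the overlap diagonal (Lemmas 4 and 5).
4. Each new sample therefore adds $\phi(K(q))$ to the log-partition function. Integrating gives (3).

## III. Testing the formula on the quadratic activation

We deduce Theorem 3 from Theorem 2. Here $K=R_2$ and
$$\phi=-\tfrac12\ln\big(2\pi e(\Delta+R_{\rm d}-R_2)\big),\qquad\psi(x)=\tfrac12\big(x-\ln(1+x)\big).$$
Write $x=\hat R_2$ and $\mathsf m=\mathrm{mmse}_S$. Stationarity of (1) in $R_2$ and $\hat{\mathcal Q}$ means $\Delta+R_{\rm d}-R_2=2\alpha/x$ and $\hat{\mathcal Q}=\mathcal Q/(1-\mathcal Q)$. After these substitutions, $\alpha f_{\rm RS}$ becomes
$$\Phi(\mathcal Q,x)=\frac\alpha2\ln\frac x{4\pi\alpha}-\frac{\Delta x}4+\frac\gamma2\big(\mathcal Q+\ln(1-\mathcal Q)\big)+\iota(\tau)-\iota(\tau+x),$$
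where $\mathsf m(\tau)=1-\mathcal Q^2$. Critical points of $\Phi$ give solutions of the saddle point equations.

*The true value.* In the infimum in (3), choose $\hat{\mathcal Q}=0$ and $x=2\alpha/(\Delta+R_{\rm d}-R_2)$. Since $\Psi(x,0)=xR_{\rm d}/4-\iota(x)$,
$$\alpha\limsup f_n\le\max_x\Phi(0,x)=:\Phi(0,x_0).$$
The maximiser satisfies $x_0=2\alpha/(\Delta+\mathsf m(x_0))\ge2\alpha/(\Delta+1)$. The best linear estimator gives $\mathsf m(x)\le1/(1+x)$. Hence
$$1-\mathsf m(x_0)\ge\frac{2\alpha}{2\alpha+1+\Delta}>\gamma.$$

*A higher saddle point.* Appendix C shows that
$$\iota(\tau)\ge\tfrac14\ln(1+\tau)-O(\tau^3)\qquad(\tau\to0).\tag4$$
Thus $\int_0^\tau(1-\mathsf m)\le\tau^2/2+O(\tau^3)$, and $\mathcal Q^2\le\tau(1+o(1))$ along some sequence $\tau\downarrow0$. Along it, concavity of $\iota$ gives
$$\Phi(\mathcal Q,x_0)-\Phi(0,x_0)\ge\frac\tau4\big(\mathsf m(\tau)-\mathsf m(x_0)\big)-\frac{\gamma\mathcal Q^2}4-O(\mathcal Q^3)\ge\frac\tau4\big(1-\mathsf m(x_0)-\gamma-o(1)\big)>0.$$
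Finally, $\Phi\to-\infty$ as $\mathcal Q\to1$, $x\to0$ or $x\to\infty$, uniformly in the other variable. So $\Phi$ attains its maximum, which exceeds $\Phi(0,x_0)$. The maximiser has $\mathcal Q>0$ and is therefore a critical point. ∎

## IV. The free entropy without the replica trick

### A. The regular model

We prove (3) under four simplifications, which Appendix A removes.

$(R_1)$ The readouts are the deterministic vector $v$ of Theorem 2.

$(R_2)$ The labels lie in a finite set. Each $P_{\rm out}(y\mid\cdot)$ is Lipschitz and bounded below by a positive constant.

$(R_3)$ The activation is a polynomial. With $u_i=W_i/\|W_i\|$, $\sigma_{\ge2}(z)=\sigma(z)-\mu_1z$ and a known unit vector $b$, the teacher is
$$\lambda_W(x)=\mu_1\,b\cdot x+k^{-1/2}\sum_iv_i\,\sigma_{\ge2}(u_i\cdot x).$$
Mehler's formula then gives
$$\mathbb E_x\lambda_W\lambda_{W'}=\mu_1^2+\sum_{\ell\ge2}\frac{\mu_\ell^2}{\ell!}R_\ell(W,W'),\qquad R_\ell(W,W')=\frac1k\sum_{i,j}v_iv_j(u_i\cdot u_j')^\ell.\tag5$$

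$(R_4)$ The prior $\nu$ is $P_W^{\otimes kd}$ conditioned on the set $\mathcal G$ where
$$\|W\|_{\rm op}\le C_0\sqrt d,\qquad\max_{i,j}|W_i\cdot W_j/d-\delta_{ij}|\le d^{-1/3},\tag6$$
$$\textstyle\sum_{i,j}W_{ij}^4\le C_0d^2,\qquad|R_2(W,W)-R_{\rm d}|\le\varepsilon_d.\tag7$$

For large $C_0$, (6) fails with probability $O(e^{-cd^{1/3}})$, by the norm bound for sub-Gaussian matrices and Bernstein's inequality [18]. If $\varepsilon_d\to0$ slowly, (7) holds with probability tending to one. This follows from the law of large numbers and the second moment of the generalised Marchenko–Pastur law. Constants $c,C>0$ never depend on $d$.

*A Lipschitz bound.* Let $d_H$ count the entries in which two matrices differ. For $W,W'\in\mathcal G$,
$$\|X(W)-X(W')\|+d\,\|\lambda_W-\lambda_{W'}\|_{L^2}\le C\|W-W'\|\le Cd^{1/2}d_H(W,W')^{1/4}.\tag8$$
The bound on $X$ follows from (6). The last inequality follows from (7) and Cauchy–Schwarz.

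For $\lambda$ we must bound $k^{-1/2}\|\sum_iv_i(u_i^{\otimes\ell}-u_i'^{\otimes\ell})\|$ when $\ell\ge2$. Telescoping gives $\ell$ sums of the form $\sum_iv_i(u_i-u_i')\otimes T_i$, where $T_i$ is a tensor product of $\ell-1$ copies of $u_i$ or $u'_i$. By Schur's inequality, entrywise multiplication by a Gram matrix of unit vectors does not increase the operator norm. So the Gram matrix of $(T_i)$ has norm at most $C$, by (6). Each sum therefore has squared norm at most $C\sum_i\|u_i-u_i'\|^2\le C\|W-W'\|^2/d$, which proves (8).

*Side information.* Suppose we observe $m=\lfloor td^2\rfloor$ samples together with $AX+Z$, for a linear map $A$. Define
$$L_A=\ln\int\nu(dw)\prod_{\mu\le m}P_{\rm out}(y_\mu\mid\lambda_w(x_\mu))\;e^{-\frac12\|A(X-X(w))\|^2-Z\cdot A(X-X(w))},$$
$$F_d(t,s)=d^{-2}\,\mathbb E\big[L_{A_s}+\tfrac12\|A_sX\|^2\big].$$
Let $\mathcal O$ be the observations when $A=A_s$, and $\langle\cdot\rangle$ the posterior mean. The quantity $-\mathbb EL_{A_s}$ is the entropy of the labels given the inputs, plus $I(W;A_sX+Z\mid\text{samples})$. The first and second derivative formulas for Gaussian channels [19] give
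$$\partial_{s_a}F_d=\frac{\mathbb E\|\langle X_a\rangle\|^2}{2d^2},\qquad\partial_{s_a}\partial_{s_{a'}}F_d=\frac{\mathbb E\|\mathrm{Cov}(X_a,X_{a'}\mid\mathcal O)\|^2}{2d^2}.\tag9$$
The Hessian consists of block sums of the entrywise square of a covariance matrix. Hence $F_d$ is convex in $s$.

Let $\nabla$ be the $s$-gradient for the product $(\cdot,\cdot)$. By (6), (7) and (9), $\nabla F_d$ lies within $o(1)$ of $\mathcal K$. One sample changes $F_d$ by $O(d^{-2})$. We may thus pass to a further subsequence on which $F_d\to F$ locally uniformly. The limit is Lipschitz, and convex in $s$ with gradients in $\mathcal K$. Moreover
$$f_n\to F(\alpha,0)/\alpha,\qquad F(0,\cdot)=\Psi.$$
For the second identity, note that revealing whether $W\in\mathcal G$ costs at most $\ln2$. The complement of $\mathcal G$ contributes at most $C\,\mathbb E\|X\|^2\mathbf 1_{\mathcal G^c}=o(d^2)$, because $\mathbb E\|X\|^4=O(d^4)$.

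### B. Gaussian post-activations

**Lemma 1.** *Fix real numbers $\theta_0,\dots,\theta_r$. For any $W^0,\dots,W^r\in\mathcal G$, the variable $U=\sum_a\theta_a\lambda_{W^a}(x)$ satisfies $|\mathbb E_xe^{iU}-e^{-\mathbb E_xU^2/2}|\le Ck^{-1/4}$.*

*Proof.* In this proof, derivatives and expectations are in $x$. Let $V$ be $U$ with its Hermite component of degree $\ell$ divided by $\ell$, so that $U=x\cdot\nabla V-\operatorname{Tr}\nabla^2V$. Put $T=\nabla U\cdot\nabla V$. Gaussian integration by parts gives $\mathbb ET=\mathbb EU^2$ and
$$\tfrac d{dz}\mathbb Ee^{izU}=-z\,\mathbb E[Te^{izU}]=-z\,\mathbb EU^2\,\mathbb Ee^{izU}+O\big(|z|\sqrt{\operatorname{Var}T}\big).$$
By (6),
$$\|\nabla\lambda_W\|^2\le C+\frac Ck\sum_i\sigma_{\ge2}'(u_i\cdot x)^2,\qquad\|\nabla^2\lambda_W\|_{\rm op}^4\le\frac C{k^2}\sum_i\sigma''(u_i\cdot x)^4.$$
Hence $\mathbb E\|\nabla U\|^4\le C$ and $\mathbb E\|\nabla^2U\|_{\rm op}^4\le C/k$, and likewise for $V$. The Gaussian Poincaré inequality gives $\operatorname{Var}T\le\mathbb E\|\nabla T\|^2\le Ck^{-1/2}$. Now integrate the differential equation over $z\in[0,1]$. ∎

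Nothing is assumed here about how the $W^a$ are aligned with each other. It remains to find their covariance (5).

### C. Identifying the order parameters

**Lemma 2 (Self-averaging).** *Fix $t,\varepsilon,M$. There is $c>0$ such that, for large $d$ and all $A$ with $\|A\|_{\rm op}\le M$,*
$$\mathbb P(|L_A-\mathbb EL_A|>\varepsilon d^2)\le e^{-cd^2}.$$

*Proof.* Given $W$, the samples are independent, and changing one changes $L_A$ by at most $C$. Also, $L_A$ is $Cd$-Lipschitz in $Z$. McDiarmid's inequality and Gaussian concentration [20] give the claimed bound around $\Lambda(W)=\mathbb E[L_A\mid W]$.

Now compare two teachers $W,W'\in\mathcal G$, using the same inputs and the same $Z$. Each pair of labels can be coupled to differ with probability at most $C\|\lambda_W-\lambda_{W'}\|_{L^2}$. The term $Z\cdot AX$ factors out of the integral and has mean zero. The rest of the exponent changes by at most $Cd\|X(W)-X(W')\|$. By (8),
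$$|\Lambda(W)-\Lambda(W')|\le Cd^{3/2}d_H(W,W')^{1/4}.$$
Let $\Lambda_0$ be a median of $\Lambda$. The subsets $\{\Lambda\le\Lambda_0\}$ and $\{\Lambda\ge\Lambda_0+\varepsilon d^2\}$ of $\mathcal G$ are then at Hamming distance $\rho\ge c\varepsilon^4d^2$. By McDiarmid's inequality for the distance to a set, one of them has $P_W^{\otimes kd}$-measure at most $e^{-\rho^2/(2kd)}$. The first has measure at least $1/3$, so the second is exponentially small.

The lower tail is symmetric. Since $\Lambda$ has oscillation $O(d^2)$, its mean and median differ by $o(d^2)$. ∎

For the rest of this subsection, fix $t$ and a point $s\in(0,\infty)^{p+1}$ where $F(t,\cdot)$ is differentiable. Set $q=\nabla F(t,s)$. By convexity, $\nabla F_d(t,s)\to q$. Write $\bar X=\langle X\rangle$ and $\zeta=X-\bar X$.

**Lemma 3 (Strong converse).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $d$. If $\|A\|_{\rm op}\le1$ and $\hat X$ is conditionally independent of $W$ given $\mathcal O$, then*
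$$\mathbb P\big(\|A(X-\hat X)\|^2\le\mathbb E\|A\zeta\|^2-\varepsilon d^2\big)\le e^{-cd^2}.$$

*Proof.* Let $Z'$ be fresh noise and $\bar X_\delta=\mathbb E[X\mid\mathcal O,\sqrt\delta X+Z']$. This extra observation raises every $s_a$ by $\delta$. By (9),
$$\mathbb E\|\bar X_\delta-\bar X\|^2=2d^2\sum_a\big[\partial_{s_a}F_d(t,s+\delta\mathbf 1)-\partial_{s_a}F_d(t,s)\big].$$
By convexity of $F_d$ and differentiability of $F$ at $s$, we can fix $\delta>0$ so that this is at most $\varepsilon d^2/2$ for large $d$.

Consider the observation $Y'=\sqrt\delta AX+Z'$ and its information density
$$J=\ln\frac{p(Y'\mid X)}{p(Y'\mid\mathcal O)}=L_{A_s}-L_{(A_s,\sqrt\delta A)}.$$
Because $\|A\|_{\rm op}\le1$, the channel $Y'$ is a degraded version of $\sqrt\delta X+Z'$. The I-MMSE formula therefore gives
$$\mathbb EJ=I(W;Y'\mid\mathcal O)\ge\tfrac\delta2\mathbb E\|A(X-\bar X_\delta)\|^2\ge\tfrac\delta2\big(\mathbb E\|A\zeta\|^2-\tfrac12\varepsilon d^2\big).$$

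Let $\hat J$ be $J$ with $\hat X$ plugged into the Gaussian density in the numerator:
$$\hat J=J-\tfrac\delta2\|A(X-\hat X)\|^2-\sqrt\delta\,Z'\cdot A(X-\hat X).$$
Given $(\mathcal O,\hat X)$, the density of $Y'$ is $p(\cdot\mid\mathcal O)$. Hence $\mathbb Ee^{\hat J}=1$. On the event in the statement,
$$\hat J+(\mathbb EJ-J)+\sqrt\delta\,Z'\cdot A(X-\hat X)\ge\delta\varepsilon d^2/4,$$
so one of the three terms is at least $\delta\varepsilon d^2/12$. Each possibility has probability at most $e^{-cd^2}$. For the first term use Markov's inequality, and for the second use Lemma 2. The third is conditionally Gaussian, with variance at most $Cd^2$ on the event. ∎

Let $W'$ be a posterior sample, $X'=X(W')$ and $\zeta'=X'-\bar X$. Given $\mathcal O$, the matrices $W$ and $W'$ are i.i.d.

**Lemma 4 (Uniform concentration).** *Let $\mathcal B_d$ be a set of $e^{o(d^2)}$ linear operators with uniformly bounded norms. Then*
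$$\max_{B\in\mathcal B_d}\big|X\cdot B(X-X')-\mathbb E\,X\cdot B(X-X')\big|=o_{\mathbb P}(d^2).$$

*Proof.* Assume $\|B\|_{\rm op}\le1$. By a union bound, Lemma 3 holds simultaneously for $e^{o(d^2)}$ pairs $(A,\hat X)$, so all estimates below are uniform in $B$. We use it three times.

$(i)$ Take $A=I$ and $\hat X=\bar X$. Then $\|\zeta\|^2-\mathbb E\|\zeta\|^2\ge-o_{\mathbb P}(d^2)$. This variable is centred and bounded by $Cd^2$, so it is $o_{\mathbb P}(d^2)$.

$(ii)$ Take $\hat X=\bar X$ and the positive square roots $A_\pm$ of $\frac12I\pm\frac14(B+B^\intercal)$. The two variables $\|A_\pm\zeta\|^2-\mathbb E\|A_\pm\zeta\|^2$ are at least $-o_{\mathbb P}(d^2)$, and their sum is the variable in $(i)$. Both are therefore $o_{\mathbb P}(d^2)$. So is their difference, $\zeta\cdot B\zeta-\mathbb E\,\zeta\cdot B\zeta$.

$(iii)$ Take $A=I$ and $\hat X=\bar X\pm\theta T$, with $T=B\zeta'$ or $T=B^\intercal\bar X$. Together with $(i)$, this gives $2\theta|\zeta\cdot T|\le C\theta^2d^2+o_{\mathbb P}(d^2)$. As $\theta>0$ is arbitrary, $\zeta\cdot T=o_{\mathbb P}(d^2)$. By symmetry, $\bar X\cdot B\zeta'=o_{\mathbb P}(d^2)$ too.

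To conclude, write
$$X\cdot B(X-X')=\zeta\cdot B\zeta-\zeta\cdot B\zeta'+\bar X\cdot B\zeta-\bar X\cdot B\zeta',$$
and note that the last three terms have mean zero. ∎

**Lemma 5 (The covariance).** *In probability, $\mathbb E_x\lambda_W\lambda_{W'}\to K(q)$ and $\mathbb E_x\lambda_W^2\to K_{\rm d}$.*

*Proof.* For a $k\times k$ matrix $M$, define the norm $|M|_3$ by
$$|M|_3^3=\frac1k\sum_{i,j}|M_{ij}|^3\le\|M\|_{\rm op}^2\max_{i,j}|M_{ij}|.\tag{10}$$
The second claim follows from (5)–(7) and (10).

For the first, let $\Omega=WW'^\intercal/d$. By (6), $\|\Omega\|_{\rm op}\le C$, and replacing $u_i\cdot u_j'$ by $\Omega_{ij}$ changes each $R_\ell$ by $o(1)$. In particular $R_2(W,W')=2X_0\cdot X_0'/d^2+o(1)$. Apply Lemma 4 to the projection on block $0$. With (7) and (9), this gives $R_2(W,W')\to q_0$.

For $\ell\ge3$, let $M$ be the matrix $W(W-W')^\intercal/d$ minus its expectation, and fix $\eta>0$. Since $\|M\|_{\rm op}\le C$, the sign pattern
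$$B_{ij}=\operatorname{sign}(M_{ij})\,\mathbf 1\{|M_{ij}|>\eta\}$$
has at most $D=\lceil C^2/\eta^2\rceil$ non-zero entries in each row and column. There are at most $(2k+1)^{Dk}=e^{o(d^2)}$ such patterns, and each has operator norm at most $D$.

Apply Lemma 4 to the maps $(X_0,W)\mapsto(0,BW)$ for all these patterns. It gives
$$\sum_{i,j}|M_{ij}|\,\mathbf 1\{|M_{ij}|>\eta\}=o_{\mathbb P}(k).$$
Hence $|M|_3^3\le C\eta+o_{\mathbb P}(1)$ for every $\eta$, that is, $|M|_3\to0$. By (6) and (10), it follows that $|\Omega-\mathbb E\Omega|_3\to0$.

The matrix $\mathbb E\Omega$ is invariant under permutations of neurons with equal readouts. Each off-diagonal value is thus repeated at least $ck$ times in its row, and must be $O(k^{-1/2})$. By (9), the diagonal entries with $v_i=\mathsf v_a$ tend to $q_a=\mathcal Q(\mathsf v_a)$. So
$$|\Omega-\mathrm{diag}(\mathcal Q(v_i))|_3\to0.$$
The entries of $\Omega$ are bounded, so $R_\ell(W,W')\to\mathbb E\,v^2\mathcal Q(v)^\ell$ for every $\ell\ge3$. Insert these limits in (5). ∎

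### D. Final steps

*Adding one sample.* A fresh sample $(x,y)$ changes $d^2F_d$ by $\mathbb E\ln\langle P_{\rm out}(y\mid\lambda_w(x))\rangle$. With $W^0=W$ and posterior samples $W^1,\dots,W^r$,
$$\mathbb E\langle P_{\rm out}(y\mid\lambda_w(x))\rangle^r=\sum_y\mathbb E\prod_{a=0}^rP_{\rm out}(y\mid\lambda_{W^a}(x)).$$
By Lemmas 1 and 5, the vector $(\lambda_{W^a}(x))_a$ converges in law to $(\sqrt K\xi+\sqrt{K_{\rm d}-K}\,u^a)_a$. Here $K=K(q)$ and $\xi,u^a$ are independent standard Gaussians. The logarithm is a uniform limit of polynomials on $[c,1]$, so the increment tends to $\phi(K(q))$.

A convex function is differentiable almost everywhere. By Fubini's theorem and dominated convergence, for almost every $s$ and all $t,t'$,
$$F(t',s)-F(t,s)=\int_t^{t'}\mathsf H(\nabla F(u,s))\,du,\qquad\mathsf H=\phi\circ K.\tag{11}$$
Suppose $F(t,\cdot)$ is differentiable at an interior point $s$. By convexity, $\nabla F(u,s')\to\nabla F(t,s)$ as $(u,s')\to(t,s)$ [21, Theorem 24.5]. Apply (11) at points $s'\to s$, and then let $t'\to t$. We obtain
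$$\partial_tF(t,s)=\mathsf H(\nabla F(t,s))\quad\text{at every such point.}\tag{12}$$

*Convexity of $\mathsf H$.* Convexity of $\phi$ is known from [2]; here is a direct argument. Let $(\omega_K)$ be a Brownian motion, and consider the martingales
$$M^y_K=\mathbb E[P_{\rm out}(y\mid\omega_{K_{\rm d}})\mid\omega_K],\qquad N^y_K=\mathbb E[\partial_\lambda P_{\rm out}(y\mid\omega_{K_{\rm d}})\mid\omega_K].$$
Then $\phi(K)=\sum_y\mathbb E\,M_K^y\ln M_K^y$, and Itô's formula gives
$$\phi'(K)=\tfrac12\sum_y\mathbb E\big[(N_K^y)^2/M^y_K\big].$$
This is non-negative and bounded. It is non-decreasing because $(N,M)\mapsto N^2/M$ is convex.

Extend $\phi$ beyond $K_{\rm d}$ along its tangent, and set $\mathsf H(q)=\phi(K(q_+))$ on $\mathbb R^{p+1}$, with $q_+$ the positive part. Then $\mathsf H$ is convex, non-decreasing and bounded below.

*Solving the equation.* We compare $F$ with a differentiable solution of (12). Fix $\varepsilon>0$ and let $\chi(q)=\varepsilon\sum_a\kappa_ae^{q_a}$. For $t\in[0,\alpha]$ define
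$$\Theta(t,s)=\sup_{q\in\mathbb R^{p+1}}\{(s,q)-(\alpha-t)\mathsf H(q)-\chi(q)\},\qquad G(t)=\max_{s\ge0}\{F(t,s)-\Theta(t,s)\}.$$
For $s$ in the open orthant, strict concavity gives a unique maximiser $q^*$, and $q_a^*\le\ln(s_a/\varepsilon)$. So $\Theta$ is differentiable there, with $\nabla\Theta=q^*$ and $\partial_t\Theta=\mathsf H(q^*)$.

The maximisers defining $G$ stay in a compact subset of the open orthant. Indeed, $\Theta$ is superlinear in $s$ while $F$ is Lipschitz. And for $s_a\le\varepsilon$ we may restrict to $q_a\le0$, where $\mathsf H$ does not depend on $q_a$. Then $\Theta$ depends on $s_a$ only through the strictly decreasing term $\kappa_as_a(\ln(s_a/\varepsilon)-1)$, while $F$ is non-decreasing. It follows that $G$ is Lipschitz.

At a maximiser $s$, the convex function $F(t,\cdot)$ is touched from above by $\Theta(t,\cdot)+G(t)$. It is therefore differentiable at $s$, with gradient $q^*$. By (12), $\partial_t(F-\Theta)(t,s)=0$. Since $G(t')\ge(F-\Theta)(t',s)$ with equality at $t'=t$, we get $G'(t)=0$ wherever the derivative exists. Thus $G(\alpha)=G(0)$.

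Let $F^*(t,q)=\sup_{s\ge0}\{(s,q)-F(t,s)\}$, so that $F(t,s)=\sup_{q\in\mathcal K}\{(s,q)-F^*(t,q)\}$. Exchange the suprema in $G$ and apply Legendre duality to the convex non-decreasing function $(\alpha-t)\mathsf H+\chi$. This gives
$$G(t)=\sup_{q\in\mathcal K}\{(\alpha-t)\mathsf H(q)+\chi(q)-F^*(t,q)\}.$$
On $\mathcal K$ we have $\chi=O(\varepsilon)$. Letting $\varepsilon\to0$ in $G(\alpha)=G(0)$ yields
$$F(\alpha,0)=\sup_{q\in\mathcal K}\{\alpha\mathsf H(q)-F^*(0,q)\}.$$
This is (3) for the regular model. ∎

## V. Conclusion and perspectives

Result 1 of [1] is a theorem for $\mu_2=0$, the case in which its authors conjectured exactness. Its derivation treats the post-activations as Gaussian, treats high entrywise powers of the overlap as diagonal, and relaxes the law of the quadratic term. Lemmas 1 and 5 justify the first two steps in the form needed for the free entropy. Theorem 3 shows that the third is only an approximation.

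For $\mu_2\neq0$, Theorem 2 reduces learning to the denoising problem $\Psi_d$. We have not evaluated its limit in general, nor shown that the whole sequence converges. The generalisation error and the deep networks, Results 2–4 of [1], are not treated here.

## Appendix A: Reduction to the regular model

### 1. Replacing the teacher

Let $\tilde\sigma$ be a truncation of the Hermite series of $\sigma$. Let $\tilde v$ be a finitely valued function of $v\sim P_v$ with unit second moment, taking $\tilde v=v$ if $P_v$ has finite support. We can make
$$\eta^2=\|\sigma-\tilde\sigma\|_{L^2}^2+\mathbb E(v-\tilde v)^2$$
as small as we like.

**Lemma 6.** *The teacher $\lambda$ can be coupled with a regular teacher $\tilde\lambda$, built from $\tilde\sigma$, the law of $\tilde v$ and weights $\tilde W\sim\nu$, so that*
$$\limsup\mathbb E\min\{1,|\lambda(x)-\tilde\lambda(x)|\}\le C\eta.$$
*The vector $b$ of $\tilde\lambda$ is random, independent of $\tilde W$, and takes $e^{O(d\ln d)}$ values. Moreover $\lambda(x)$ is bounded in $L^2$ and converges in law to $\mathcal N(0,K_{\rm d})$.*

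*Proof.* Sort the readouts; this does not change the law of $\lambda$. Sort the deterministic readouts $(\tilde v_i)$ too. Empirical laws converge in quadratic Wasserstein distance, so $k^{-1}\sum_i(v_i-\tilde v_i)^2\le\eta^2+o_{\mathbb P}(1)$.

Put $\rho_i=\|W_i\|/\sqrt d$ and $\lambda^\circ=k^{-1/2}\sum_i\tilde v_i\tilde\sigma(u_i\cdot x)$. On the event (6), Mehler's formula and Schur's inequality give
$$\operatorname{Var}_x(\lambda-\lambda^\circ)\le\frac Ck\sum_i\mathbb E_\xi\big(v_i\sigma(\rho_i\xi)-\tilde v_i\tilde\sigma(\xi)\big)^2\le C\eta^2+o_{\mathbb P}(1).$$
The last step uses that $\sigma(\rho\,\cdot)\to\sigma$ in Gaussian $L^2$ as $\rho\to1$.

The function $a(r)=\mathbb E\sigma(\sqrt r\xi)$ is smooth near $1$, and $a(1)=0$. So on (6),
$$\mathbb E_x\lambda=\frac{a'(1)}{\sqrt k}\sum_iv_i(\rho_i^2-1)+\frac{O(d^{-2/3})}{\sqrt k}\sum_i|v_i|,$$
and both terms tend to zero in $L^2$. The complement of (6) contributes $o(1)$ to $\mathbb E\lambda^2$, by $(H_1)$, $(H_2)$ and Cauchy–Schwarz. These estimates also bound $\mathbb E\lambda^2$.

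The linear part of $\lambda^\circ$ is $\mu_1b^\circ\cdot x$, with $b^\circ=k^{-1/2}\sum_i\tilde v_iu_i$. On (6) this vector is within $o(1)$ of $W^\intercal\tilde v/\sqrt{kd}$. By the law of large numbers over columns, $\|b^\circ\|\to1$. Let $b$ be the point nearest to $b^\circ$ in a $(1/d)$-net of the unit sphere with at most $(3d)^d$ points. Off (6), take any fixed point of the net.

Marton's inequality [16] states that a law $P'$ can be coupled with a product law $P$ on $N$ coordinates so that $\mathbb E\,d_H\le\sqrt{N\,D_{\rm KL}(P'\|P)/2}$. Apply it to the law of $W$ given $b$. We obtain $\tilde W\sim P_W^{\otimes kd}$, independent of $b$, with
$$\mathbb E\,d_H(W,\tilde W)\le\sqrt{kd\,h(b)/2}=o(d^2).$$
If $\tilde W\notin\mathcal G$, resample it from $\nu$. By (8), the non-linear parts of $\lambda^\circ$ and $\tilde\lambda$ differ by $o_{\mathbb P}(1)$ in $L^2$. This proves the coupling bound.

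Lemma 1 and the variance in Lemma 5 show that $\tilde\lambda(x)$ is asymptotically $\mathcal N(0,\tilde K_{\rm d})$. Letting $\eta\to0$ gives the limit law of $\lambda(x)$. ∎

### 2. Replacing the channel

If uniformly bounded densities converge in $L^1$ and have a bounded moment of some positive order, their entropies converge. To see this, use bounded convergence on compact sets, and on the tails use
$$-Cp\le-p\ln p\le2p\ln(1+|y|)+(1+|y|)^{-2}.$$
Under $(H_3)$, the entropy of $P_{\rm out}(\cdot\mid\lambda)$ is therefore almost everywhere continuous in $\lambda$, and is $O(\ln(2+|\lambda|))$. By Lemma 6, the single-label entropies $h(y)$ and $h(y\mid\lambda)$ converge to their values for $\lambda\sim\mathcal N(0,K_{\rm d})$. The same holds for any quantisation $[y]$ of $y$ to a finite set $\mathcal Y$.

Let $\tilde y_\mu\in\mathcal Y$ be labels drawn from $\tilde\lambda$ through a channel satisfying $(R_2)$. Couple them optimally with $[y_\mu]$, and let $r=\mathbb P([y]\ne\tilde y)$. Denote the inputs by $T$ and the binary entropy by $h_2$. Then
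$$\Big|\tfrac1nh\big((y_\mu)\mid T\big)-\tfrac1nh\big((\tilde y_\mu)\mid T\big)-h(y\mid[y])\Big|\le I(\lambda;y\mid[y])+h_2(r)+r\ln|\mathcal Y|.\tag{A1}$$
Indeed, $\frac1nh((y_\mu)\mid([y_\mu]),T)$ lies between $h(y\mid[y],\lambda)$ and $h(y\mid[y])$. Fano's inequality, applied to each label, compares $([y_\mu])$ with $(\tilde y_\mu)$.

Given $\varepsilon>0$, we make three choices in order.

1. Choose the quantisation so that the first term on the right of (A1) has limit below $\varepsilon$. This is possible because mutual information is the supremum over finite partitions.
2. Choose the regular channel close to that of $[y]$ in $L^1(\mathcal N(0,K_{\rm d}))$, by mollifying and mixing with the uniform law.
3. Choose $\eta$ small. By Lemma 6, the last two choices make the Fano terms eventually smaller than $\varepsilon$.

Inequality (A1) also applies to the scalar problem. There $n=1$, $T=\xi$, and $\lambda/\sqrt{K_{\rm d}}=\tilde\lambda/\sqrt{\tilde K_{\rm d}}=\sqrt\theta\,\xi+\sqrt{1-\theta}\,u$. With the same constant $h_0=\lim h(y\mid[y])$ in both cases, we get
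$$\limsup|f_n+h_0-\tilde f_n|\le2\varepsilon,\qquad\sup_{\theta\in[0,1]}|\phi(\theta K_{\rm d})+h_0-\tilde\phi(\theta\tilde K_{\rm d})|\le2\varepsilon.\tag{A2}$$
In particular, $\phi$ is continuous, convex and non-decreasing.

Revealing $b$ changes $\tilde f_n$ by $O(\ln d/d)$. Section IV applies to every sequence of unit vectors $b$, hence uniformly in $b$. So $\tilde f_n$ obeys (3).

If $P_v$ has finite support, the approximation leaves $\Psi$ and $\mathcal K$ unchanged. Also $\tilde K(q)/\tilde K_{\rm d}\to K(q)/K_{\rm d}$ uniformly as $\eta\to0$. Letting $\eta\to0$ and then $\varepsilon\to0$ in (A2) proves Theorem 2. ∎

## Appendix B: General readouts and saddle points for $\mu_2=0$

*General readouts.* Write $\phi(K)=\sup_{\beta\ge0}\{\beta K-\phi^*(\beta)\}$ on $[0,K_{\rm d}]$. The right side of (2) then equals
$$\sup_{\beta\ge0}\Big\{\beta\mu_1^2-\phi^*(\beta)+\mathbb E\max_{q\in[0,1]}\big[\beta v^2g(q)-\tfrac\gamma\alpha\psi^*(q)\big]\Big\}.\tag{B1}$$
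The largest maximiser is monotone in $v^2$, hence measurable.

For the readouts $\tilde v$, (B1) shows that the supremum in (2) is the same whether $\mathcal Q$ ranges over functions of $\tilde v$ or of $v$. Over the latter,
$$|K-\tilde K|\le g(1)\,\mathbb E|v^2-\tilde v^2|+\eta^2\le C\eta$$
uniformly. So (A2) extends (2) from finitely supported $P_v$ to every $P_v$.

*Saddle points.* For $\mu_2=0$, stationarity of (1) in $R_2$ forces $\hat R_2=0$, and the two $\iota$ terms cancel. The other equations are $R_2=\gamma\bar v^2+\mathbb E\,v^2\mathcal Q^2$ and
$$\mathcal Q=2\psi'(\hat{\mathcal Q}),\qquad\hat{\mathcal Q}=\frac{2\alpha}\gamma\,\phi'(K)\,v^2g'(\mathcal Q).\tag{B2}$$
Since $\psi$ is convex, the first equation gives $\psi(\hat{\mathcal Q})-\mathcal Q\hat{\mathcal Q}/2=-\psi^*(\mathcal Q)$. At any solution, $f_{\rm RS}$ thus equals the functional in (2), and cannot exceed its supremum.

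Conversely, if $\phi$ is $C^1$, we may restrict to $\beta\le\phi'(K_{\rm d})$ in (B1). So (2) has a maximiser $\mathcal Q$. Define $\hat{\mathcal Q}$ by the second equation in (B2).

The function $\phi$ lies above its tangent. Hence, for almost every $v$, the value $\mathcal Q(v)$ maximises $\phi'(K)v^2g(q)-\frac\gamma\alpha\psi^*(q)$. The function $g$ also lies above its tangent, so $\mathcal Q(v)$ maximises $q\hat{\mathcal Q}(v)/2-\psi^*(q)$ as well.

Legendre duality now gives $\mathcal Q=2\psi'(\hat{\mathcal Q})$. This includes the boundary case $\hat{\mathcal Q}=0$, because $\psi'(0)=0$. The supremum in (2) is therefore attained at a solution, which completes Theorem 1. ∎

## Appendix C: Wishart denoising at small signal-to-noise ratio

We prove (4) by a second moment computation. Let $S=(W^\intercal W-kI_d)/\sqrt{2k}$, viewed in the space of symmetric matrices, of dimension $N=d(d+1)/2$. With probability $1-o(1)$,
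$$\|S\|^2=N(1+o(1)),\qquad\|S\|_{\rm op}\le C\sqrt d.$$
For a lower bound on the mutual information we may condition on this event.

Let $Y=\sqrt\tau S+Z$. Let $p_S$ be its density given $S$, let $p$ be its marginal density, and let $p_*=\mathcal N(0,(1+\tau)I_N)$. Then
$$I(S;Y)=\mathbb E\,D_{\rm KL}(p_S\|p_*)-D_{\rm KL}(p\|p_*)\ge\frac N2\ln(1+\tau)-o(N)-\ln\int\frac{p^2}{p_*}.$$
For an independent copy $S'$, a Gaussian integral gives
$$\int\frac{p^2}{p_*}=\Big(\frac{1+\tau}{\sqrt{1+2\tau}}\Big)^N\,\mathbb E\exp\Big(\theta\,S\cdot S'-\frac{\tau^2(\|S\|^2+\|S'\|^2)}{2(1+2\tau)}\Big),\qquad\theta=\frac{\tau(1+\tau)}{1+2\tau}.$$
Up to errors $O(N\tau^3)+o(N)$, the prefactor contributes $N\tau^2/2$ to the logarithm, and the norms contribute $-N\tau^2$.

For the remaining term, fix $S'$ and drop the conditioning on $S$, at the cost of a factor $1+o(1)$. Let $a_j=O(\tau)$ be the eigenvalues of $\theta S'/\sqrt{2k}$. Then
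$$\ln\mathbb E_Se^{\theta S\cdot S'}=k\sum_j\big[-a_j-\tfrac12\ln(1-2a_j)\big]=\tfrac12\theta^2\|S'\|^2(1+O(\tau)),$$
which contributes $N\tau^2/2$. The three contributions cancel, so $\ln\int p^2/p_*\le O(N\tau^3)+o(N)$. Dividing by $d^2$ gives (4). ∎
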